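# Rational functions count the hyperplanes of a ReLU network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the best rational approximation to a ReLU network is determined up to a constant factor, for every network in every dimension. At degree $n$ it has exact order $\exp(-\pi\sqrt{n/H})$, where $H$ is the number of distinct hyperplanes along which the network bends. A hyperplane counts in full, however little of it the network uses. Consequently, $k$ hidden layers of width $m$ in dimension $d$ can require degree $\Theta(m^{d(k-1)+1}\ln(1/\epsilon)^2)$ as $\epsilon\to0$, and a network with $2d+1$ nodes can require $2^d$ times the degree of a single ReLU. The formula extends to multivariate splines and to curved algebraic interfaces, with $H$ replaced by a weighted sum of degrees.

## 1 Overview

A single ReLU $\sigma_{\mathrm r}(x):=\max\{0,x\}$ can be approximated to accuracy $\epsilon$ by a rational function of degree $O(\ln(1/\epsilon)^2)$ (Newman, 1964). Telgarsky (2017) extended this to networks: $k$ layers of width $m$ need degree at most $(m\cdot\mathrm{polylog}(k/\epsilon))^k$, and some exponential dependence on $k$ is unavoidable. He then asked whether rational functions supply a refined measure of the complexity of a network.

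The purpose of this work is to identify that measure at high accuracy. It turns out to be a simple geometric count, which depends only on the function computed.

### 1.1 Main results

Write $K:=[-1,+1]^d$, and let $E_n(f)$ be the uniform distance on $K$ from $f$ to the rational functions of degree at most $n$. Say that $f$ *bends along* a hyperplane if the hyperplane has a point, interior to $K$, near which $f$ is given by two different affine maps on the two sides. Let $H(f)$ be the number of such hyperplanes.

**Theorem 1.1.** *Let $f$ be computed by a ReLU network of any depth and width, with $H:=H(f)\ge1$. There exist $c,C>0$, depending only on $f$, such that for every $n\ge1$,*
$$c\,\exp\big(-\pi\sqrt{n/H}\big)\;\le\;E_n(f)\;\le\;C\,\exp\big(-\pi\sqrt{n/H}\big).$$
*Equivalently, the least degree achieving accuracy $\epsilon$ is $\frac{H}{\pi^2}\ln(1/\epsilon)^2+O(\ln(1/\epsilon))$ as $\epsilon\to0$.*

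The harder half is the lower bound. A deep network typically bends along a small patch of each hyperplane, and any one line misses most of the patches. One might therefore hope to reuse the same poles for several patches. The theorem says that this saves nothing in the leading term. Indeed, the proof examines $f$ only on $H$ arbitrarily small balls, on each of which it is an affine map plus a multiple of one ReLU.

The dependence on the architecture now reduces to counting.

**Corollary 1.2.**

1. *Among networks on $\mathbb R^d$ with $k$ hidden layers of width $m\ge d$, the largest value of $H$ lies between $m\lfloor m/d\rfloor^{d(k-1)}$ and $(m+1)^{d(k-1)+1}$. For fixed $d$ and $k$, the worst-case coefficient of $\ln(1/\epsilon)^2$ in the degree is thus $\Theta(m^{d(k-1)+1})$.*
2. *For $d\ge2$, the network $\sigma_{\mathrm r}(1-\|x\|_1)$, with $2d+1$ nodes in two hidden layers, requires degree $(2^d+d+o(1))\ln(1/\epsilon)^2/\pi^2$.*

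Along a line, these networks have at most $(m+1)^k$ and $d+2$ kinks respectively. Restricting to a line therefore cannot give such bounds.

Theorem 1.1 is a case of a more general formula. Let $g$ be an irreducible real polynomial. Say that $f$ has a *crease of order $\alpha$ on $g$* at an interior point $x$ of $K$ if:

- $g(x)=0$ and $\nabla g(x)\ne0$;
- near $x$, $f$ equals analytic functions $F_\pm$ on $\{\pm g\ge0\}$;
- $F_+-F_-$ is $g^\alpha$ times an analytic function which is nonzero at $x$.

Call polynomials $g_1,\dots,g_J$ *locally flat* if every point of $K$ has local analytic coordinates in which $K$ is convex and each $g_j$ vanishing at that point is linear. Affine polynomials qualify. So do smooth hypersurfaces which cross each other and the faces of $K$ transversally.

**Theorem 1.3.** *Let $g_1,\dots,g_J$ be pairwise nonproportional irreducible real polynomials. Let $f:K\to\mathbb R$ be continuous, with a crease of order $\alpha_j$ on each $g_j$, and set*
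$$\kappa:=\sum_{j=1}^J\frac{\deg g_j}{\alpha_j}.$$

1. *There exists $c>0$ with $E_n(f)\ge c\exp(-\pi\sqrt{n/\kappa})$ for all $n$.*
2. *Suppose also that the $g_j$ are locally flat, that no crease on $g_j$ has order below $\alpha_j$, and that on each component of $\operatorname{int}K\setminus\{g_1\cdots g_J=0\}$, $f$ agrees with a function analytic near $K$. Then there exists $C$ with $E_n(f)\le C\exp(-\pi\sqrt{n/\kappa})$ for all $n$.*

In particular, this gives the exact order of $E_n$ for every continuous spline on a polyhedral mesh. It also shows that a short, nearly straight arc costs the full degree of the curve containing it.

### 1.2 Auxiliary results

Good approximants reveal the hyperplanes themselves, and not merely their number.

**Proposition 1.4.** *In the setting of Theorem 1.1, let $p_n/q_n$ have degree at most $n$ and error $\exp(-(\pi+o(1))\sqrt{n/H})$. Then the area measure of $\{q_n=0\}\subset\mathbb C^d$, counted with multiplicity and divided by $n$, converges weakly to the average of the area measures of the $H$ complexified hyperplanes.*

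Thus the poles divide equally among the hyperplanes, and follow each one even through regions where the network is affine.

### 1.3 Related work

The univariate theory is classical, and no novelty is claimed for $d=1$. For $|x|$, Newman (1964) proved root-exponential upper and lower bounds, Bulanov (1968) identified the constant $\pi$, Vyacheslavov (1975) obtained the exact order $e^{-\pi\sqrt n}$, and Stahl (1992) showed that the error is asymptotic to $8e^{-\pi\sqrt n}$. Piecewise analytic functions were treated by Gonchar (1967) and Vyacheslavov (1979). Theorem 1.1 is the multivariate counterpart of Vyacheslavov's exact order.

In several variables, DeVore and Yu (1986) used rational partitions of unity to approximate Sobolev functions. Closest to the present work, Boullé, Herremans and Huybrechs (2024) proved root-exponential convergence for singularities along an edge of a square, and gave a numerical scheme for singularities along algebraic curves. Their convergence theorem does not identify the optimal rate. Rational *networks*, measured by size rather than degree, are studied by Boullé, Nakatsukasa and Townsend (2020) and by Tang and Townsend (2026).

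The upper bound here combines known ideas. Spending one Newman factor per hyperplane goes back to work on threshold circuits (Paturi and Saks, 1994; Beigel, Reingold and Spielman, 1995), and the placement of the roots is due to Ganelius (1979). Sherstov (2013) proved that the threshold circuit construction is essentially optimal for sign representation of intersections on disjoint variables. Corollary 1.2 uses the folding construction of Montúfar et al. (2014).

The lower bound is guided by a principle of Bombieri (1970) and Siu (1974): high-order vanishing spreads along algebraic sets. Their theorems concern limits, whereas Theorem 1.1 needs the degree to within $O(\sqrt n)$. The new ingredients are two inequalities whose constants do not depend on the degree at all (Lemmas 3.1 and 3.2). The second uses Laurent coefficients as in Hartogs' extension theorem, together with Jacobi's expansion in powers of a polynomial (see Walsh, 1935).

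### 1.4 Further notation

A ReLU network has hidden nodes $z\mapsto\sigma_{\mathrm r}(a^\top z+b)$ with arbitrary real weights, followed by an affine output. A rational function is a ratio $p/q$ of real polynomials with $q>0$ on $K$, and its degree is the larger of their total degrees. Write $\|h\|_X:=\sup_X|h|$. The constants $c,C$ may change between lines, but never depend on the degree or the accuracy.

Two standard facts are used throughout (see Klimek, 1991).

**Polynomial growth.** If $E,X\subset\mathbb C^d$ are compact and $E$ contains a translate of a ball of $\mathbb R^d$, then there is $C$ with $\|Q\|_X\le C^{\deg Q}\|Q\|_E$ for all polynomials $Q$.

**Two constants.** Let $\Omega$ be a connected complex manifold, and let $E,X\subset\Omega$ be compact, with $E$ containing a real ball in some chart. Then there is $\theta\in(0,1)$ with
$$\|h\|_X\le\|h\|_E^{\theta}\,\|h\|_\Omega^{1-\theta}$$
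for all bounded holomorphic $h$. Any smaller positive $\theta$ also works.

## 2 One Newman factor per hyperplane suffices

This section proves the upper bound in Theorem 1.1, along with the counts in Corollary 1.2.

### 2.1 Newman polynomials with tapered roots

Both directions of the proof involve the kernel
$$\phi(v):=\ln\frac{1+e^{-|v|}}{1-e^{-|v|}}=2\sum_{i\text{ odd}}\frac{e^{-i|v|}}{i},\qquad\int_{\mathbb R}\phi=\frac{\pi^2}2 .$$
It is even, it is convex and decreasing on $(0,\infty)$, and $\ln\frac{t+a}{|t-a|}=\phi(\ln(a/t))$ for $a,t>0$.

**Lemma 2.1** (after Ganelius, 1979)**.** *For each $\alpha\ge1$ there is $C$ such that, for every $L\ge1$, some polynomial $N(t)=\prod_i(t+a_i)^2$ with all $a_i>0$ has degree at most $L^2/(\pi^2\alpha)+CL$ and satisfies*
$$t^\alpha\,\frac{N(-t)}{N(t)}\le Ce^{-L}\qquad\text{for }t\in[0,1].$$

A proof is included in Appendix A. Note also that $0\le N(-t)\le N(t)$ for $t\ge0$.

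### 2.2 Proof of the upper bound in Theorem 1.1

Let $\{\ell_j=0\}$ be the $H$ hyperplanes, scaled so that $|\ell_j|\le1$ on $K$. They cut the interior of $K$ into convex cells, indexed by a set $\Sigma\subseteq\{\pm1\}^H$ of sign vectors.

Along a generic segment, the affine piece of $f$ changes only upon crossing some $\{\ell_j=0\}$, and then by a multiple of $\ell_j$. Hence $f$ equals a single affine map $f_\sigma$ on cell $\sigma$. A generic segment between two cells crosses exactly the hyperplanes separating them, once each, so
$$|f_\sigma-f_\tau|\le C\sum_{j:\,\sigma_j\ne\tau_j}|\ell_j|.\tag{2.1}$$

Take $N$ from Lemma 2.1 with $\alpha=1$, and define
$$w_\sigma(x):=\prod_{j=1}^HN(\sigma_j\ell_j(x)),\qquad R:=\frac{\sum_{\sigma\in\Sigma}w_\sigma f_\sigma}{\sum_{\sigma\in\Sigma}w_\sigma}.$$
Let $x$ lie in the closure of cell $\tau$. Then $w_\tau(x)>0$, and
$$\frac{w_\sigma(x)}{w_\tau(x)}=\prod_{j:\,\sigma_j\ne\tau_j}\frac{N(-|\ell_j(x)|)}{N(|\ell_j(x)|)} .$$
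Every factor is at most $1$, and the $j$th factor times $|\ell_j(x)|$ is at most $Ce^{-L}$. By (2.1),
$$|R(x)-f(x)|\le\sum_{\sigma\in\Sigma}\frac{w_\sigma(x)}{w_\tau(x)}\,|f_\sigma(x)-f_\tau(x)|\le Ce^{-L}.$$
The degree of $R$ is at most $HL^2/\pi^2+CL$. This is at most $n$ for $L=\pi\sqrt{n/H}-C'$, with $C'$ a suitable constant and $n$ large. The remaining values of $n$ are absorbed into $C$. ∎

Part 2 of Theorem 1.3 is a localized form of this argument, and is deferred to Appendix A.

### 2.3 Proof of Corollary 1.2

For part 1, recall that $m$ hyperplanes cut $\mathbb R^d$ into at most $(m+1)^d$ cells. The first $i$ layers are therefore affine on each of at most $(m+1)^{di}$ convex cells, and the next layer adds at most $m$ hyperplanes per cell. Thus
$$H\le m\sum_{i=0}^{k-1}(m+1)^{di}\le(m+1)^{d(k-1)+1}.$$

For the other direction, rescale the cube to $[0,1]^d$. In each of the first $k-1$ layers, apply to every coordinate the sawtooth with $\lfloor m/d\rfloor$ equal pieces, each mapping onto $[0,1]$. Put $W:=\lfloor m/d\rfloor^{k-1}$. The resulting map $\Phi$ sends each of $W^d$ subcubes onto $[0,1]^d$, by $x\mapsto(\pm Wx_i+\nu_i)_i$ with $\nu\in\mathbb Z^d$.

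Set $f:=\sum_{l=1}^m\sigma_{\mathrm r}(a^\top\Phi-b_l)$. Choose $a_1,\dots,a_d,b_1,\dots,b_m$ linearly independent over $\mathbb Q$, with each $\{a^\top u=b_l\}$ meeting the open cube. In each subcube, $f$ bends along the $m$ hyperplanes
$$\sum_i\pm a_iWx_i=b_l-a^\top\nu .$$
If two of these $mW^d$ hyperplanes coincide, their equations agree up to an overall sign. Linear independence forces that sign to be $+$, and forces $l$ and $\nu$ to agree. The subcubes then agree as well, so $H\ge mW^d$.

For part 2, the network bends along the $2^d$ facets of the $\ell_1$ ball and the $d$ coordinate hyperplanes. The statements about degree follow from Theorem 1.1. ∎

## 3 One Newman factor per hyperplane is necessary

This section proves part 1 of Theorem 1.3. Taking $g_j=\ell_j$ and $\alpha_j=1$ gives the lower bound in Theorem 1.1.

The idea is that a crease forces $p$ and $q$ to behave as though they were divisible by $g_j^{s_j}$, where $s_j\approx\ln(1/\epsilon)^2/(\pi^2\alpha_j)$. True divisibility would immediately give $n\ge\sum_js_j\deg g_j$. The first lemma establishes approximate divisibility near a crease, and the second shows that this is enough.

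### 3.1 A Schwarz lemma for kinks

**Lemma 3.1.** *For $\alpha\ge1$ and $\lambda\in(0,1)$ there is $C$ with the following property. Let $L\ge1$, and let $P_+,P_-$ be holomorphic near the closed unit disc and bounded by $1$ on it. Suppose that for $t\in[e^{-L/\alpha},1]$,*
$$|P_+(t)|\le e^{-L}t^{-\alpha}|P_-(t)|,\qquad|P_-(-t)|\le e^{-L}t^{-\alpha}|P_+(-t)| .$$
*Then $|P_\pm(z)|\le\lambda^{L^2/(\pi^2\alpha)-CL}$ for $|z|\le\lambda$.*

*Proof.* The functions $P_\pm$ will be compared with a continuous analogue of a Newman polynomial. Set
$$\Lambda(t):=L+\alpha\ln t,\qquad b:=\frac{2\alpha}{\pi^2}\int_{\mathbb R}|v|\,\phi(v)\,dv .$$
The claim is trivial for bounded $L$, so assume $L>b$. On $I:=[e^{-(L-b)/\alpha},1]$, define a measure and its potential by
$$d\mu(a):=\frac2{\pi^2}\big(\Lambda(a)-b\big)\frac{da}a,\qquad V(z):=\int\ln|z-a|\,d\mu(a).$$
The mass of $\mu$ is $(L-b)^2/(\pi^2\alpha)$. The function $V$ is continuous on $\mathbb C$ and harmonic off $I$. For $t\in I$, substituting $a=te^v$ gives
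$$V(-t)-V(t)\le\frac2{\pi^2}\int_{\mathbb R}\phi(v)\big(\Lambda(t)-b+\alpha|v|\big)\,dv=\Lambda(t).\tag{3.1}$$
On the unit circle,
$$V\ge\frac{2L}{\pi^2}\int_0^1\ln(1-a)\,\frac{da}a=-\frac L3 .$$

Now put $u_\pm(z):=\ln|P_\pm(z)|-V(\pm z)$. Both functions are upper semicontinuous, and both are at most $L/3$ on the unit circle. Moreover, $u_+$ is subharmonic off $I$, and $u_-$ is subharmonic off $-I$. The hypothesis and (3.1) give
$$u_+\le u_-\ \text{ on }I,\qquad u_-\le u_+\ \text{ on }-I .$$

Suppose the maximum of $\max\{u_+,u_-\}$ over the closed disc exceeds $L/3$. It is then attained at an interior point. Since $I$ and $-I$ are disjoint, the last display shows that it is attained by $u_+$ at a point off $I$, or by $u_-$ at a point off $-I$. By the maximum principle, that function is constant on the corresponding slit disc, which contradicts its bound on the circle.

Hence $u_\pm\le L/3$ throughout. For $|z|\le\lambda$, it follows that
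$$\ln|P_\pm(z)|\le\frac L3+\int\ln(\lambda+a)\,d\mu(a)\le\frac{(L-b)^2}{\pi^2\alpha}\ln\lambda+\frac L3+\frac{2L}{\pi^2}\int_0^1\ln\Big(1+\frac a\lambda\Big)\frac{da}a .$$
The last integral is finite and depends only on $\lambda$. ∎

### 3.2 A Liouville inequality

It remains to compare information from creases that lie far apart. Applying polynomial growth to $q$ would lose a factor $C^n$, which is too much. Instead, the comparison will be made for the quotient $q/\prod_jg_j^{s_j}$.

Set $g:=g_1\cdots g_J$ and $D:=\deg g$. After a real linear change of variables and a rescaling of $g$, write $z=(y,t)\in\mathbb C^{d-1}\times\mathbb C$, with $g$ monic of degree $D$ in $t$. Let $\mathbf e$ be the unit vector in the $t$ direction. Since $g$ is squarefree, its discriminant $\Delta(y)$ with respect to $t$ is a nonzero polynomial. Define
$$Z_j:=\{(y,t):g_j(y,t)=0,\ \Delta(y)\ne0\}.$$

Each $g_j$ is irreducible over $\mathbb C$: otherwise it would be a constant times $h\bar h$ for a polynomial $h$, and all its real zeros would be singular. Thus $Z_j$ is a connected complex manifold, with $y$ as a local coordinate. (When $d=1$, it is a point.)

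The creases of order $\alpha_j$ contain an open piece of a real hypersurface, which is Zariski dense in $\{g_j=0\}$. So one can choose a small compact set $\Gamma_j\subset Z_j$ of such creases which is a graph over a real ball in $y$.

For a set $E$ and a radius $r$, write
$$E[r]:=\{z+w\mathbf e:z\in E,\ w\in\mathbb C,\ |w|=r\}.$$

**Lemma 3.2.** *For every compact $X\subset\{g\ne0\}$ there exist $C,\rho_0>0$ with the following property. For all $\rho\in(0,\rho_0]$, all $s\ge1$, and all polynomials $Q$ of degree less than $sD$, the function $G:=Q/g^s$ satisfies*
$$\|G\|_X\le C\rho\,\max_j\|G\|_{\Gamma_j[\rho]} .$$

*Proof.* Fix a closed complex ball $B\subset\{\Delta\ne0\}$, and let $S:=\{(y,t):y\in B,\ g(y,t)=0\}$. Choose connected, relatively compact open sets $\Omega_j\subset Z_j$ containing both $\Gamma_j$ and $S\cap Z_j$. Choose $r_0\le1$ so that $g(z+w\mathbf e)\ne0$ whenever $z\in\overline{\Omega}_j$ and $0<|w|\le r_0$. Finally, enlarge $X$ to contain every $\overline{\Omega}_j[r_0]$.

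*Step 1: $G$ is controlled by its values near $S$.* Repeated division by $g$ in the variable $t$ gives
$$G=\sum_{l=1}^s\frac{R_l}{g^l},\qquad\deg_tR_l<D,\qquad\deg R_l<lD .$$
The bound on total degree holds because $g$ has total degree $D$ and is monic of degree $D$ in $t$. Crucially, this bound does not involve $s$.

For fixed $y$, and a contour surrounding all roots of $g(y,\cdot)$,
$$R_l(y,t)=\frac1{2\pi i}\oint G(y,\zeta)\,g(y,\zeta)^{l-1}\,\frac{g(y,\zeta)-g(y,t)}{\zeta-t}\,d\zeta .$$
To check this, consider the term $R_{l'}/g^{l'}$ of $G$. For $l'<l$ the integrand is a polynomial. For $l'>l$ it is $O(|\zeta|^{-2})$ at infinity. For $l'=l$ the identity is Hermite's interpolation formula.

For $y\in B$, take the contour to consist of circles of radius $r$ around the roots, where $r$ is less than half their least separation over $B$. On these circles $|g|\le Cr$, so
$$|R_l(y,t)|\le(Cr)^l\,\|G\|_{S[r]}\qquad(y\in B,\ |t|\le1).$$
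Since $\deg R_l<lD$, polynomial growth extends this to $X$, with a larger $C$ that is still independent of $r$. Fix $r$ so small that $Cr\le\frac12\min_X|g|$. Summing over $l$ gives
$$\|G\|_X\le\|G\|_{S[r]} .\tag{3.2}$$

*Step 2: the values near $S$ are controlled by the creases.* Put $A:=\|G\|_X$ and $M:=\max_j\|G\|_{\Gamma_j[\rho]}$, where $\rho\le r_0$. For $z\in Z_j$ and $l\ge1$, let $c_l(z)$ be the coefficient of $w^{-l}$ in the Laurent expansion of $G(z+w\mathbf e)$ at $w=0$.

By Cauchy's formula, $c_l$ is holomorphic on $Z_j$, with $|c_l|\le Ar_0^l\le A$ on $\Omega_j$ and $|c_l|\le M\rho^l$ on $\Gamma_j$. The two constants inequality gives
$$|c_l|\le A^{1-\theta}M^\theta\rho^{\theta l}\quad\text{on }S,$$
where $\theta$ depends only on the sets already chosen.

For $y\in B$, the rational function $G(y,\cdot)$ vanishes at infinity, so it is the sum of its $D$ principal parts. Each point of $S[r]$ is at distance at least $r$ from every pole on its line. Hence, once $\rho^\theta\le r/2$,
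$$\|G\|_{S[r]}\le D\,A^{1-\theta}M^\theta\sum_{l\ge1}\Big(\frac{\rho^\theta}r\Big)^l\le\frac{2D}r\,A^{1-\theta}(\rho M)^\theta .$$
Together with (3.2), this yields $A\le(2D/r)^{1/\theta}\rho M$. ∎

### 3.3 Proof of part 1 of Theorem 1.3

The direction $\mathbf e$ is transversal to $\Gamma_j$, and no other $g_i$ vanishes there. Since the $\Gamma_j$ are small, there exist $r_1,c_1>0$ such that, for all $j$ and all $z\in\Gamma_j$, the following hold on the disc $\{z+w\mathbf e:|w|\le r_1\}$:

- the pieces $F_\pm$ are holomorphic and uniformly bounded, with $|F_+-F_-|\ge c_1|w/r_1|^{\alpha_j}$;
- the real diameter lies in $K$, and, after relabeling, $f=F_\pm$ where $\pm w\ge0$;
- $g_j/w$, and each $g_i$ with $i\ne j$, have no zeros.

Let $X:=\bigcup_j\Gamma_j[r_1]$, and let $C_0,\rho_0$ be the constants that Lemma 3.2 assigns to $X$. Fix $\lambda\in(0,1)$ so that $\rho:=\lambda r_1$ satisfies $\rho\le\rho_0$ and $2C_0\rho<1$. These choices depend only on $f$ and the $g_j$.

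Let $p/q$ have degree at most $n$ and error at most $\epsilon$, and define $L$ by $e^{-L}=2\epsilon/c_1$. The goal is $L\le\pi\sqrt{n/\kappa}+C$, so $L$ may be assumed large.

On one of the discs above, let $U$ be any holomorphic function without zeros, and set $P_\pm:=(p-F_\pm q)/U$. At $w=r_1t$ with $t\in[e^{-L/\alpha_j},1]$,
$$|P_+|\le\epsilon\,|q/U|,\qquad|P_-|\ge(c_1t^{\alpha_j}-\epsilon)\,|q/U|\ge\tfrac12c_1t^{\alpha_j}\,|q/U| .$$
The same holds at $w=-r_1t$ with $P_+$ and $P_-$ exchanged. So Lemma 3.1 applies, after dividing $P_\pm$ by their joint maximum. Since $q/U=(P_--P_+)/(F_+-F_-)$ and $p/U=P_++F_+q/U$, the lemma gives
$$\max_{|w|=\lambda r_1}\frac{|p|+|q|}{|U|}\;\le\;\lambda^{L^2/(\pi^2\alpha_j)-C_\lambda L}\max_{|w|=r_1}\frac{|p|+|q|}{|U|},\tag{3.3}$$
where bounded factors have been absorbed into $C_\lambda$.

Now define
$$s_j:=\Big\lfloor\frac{L^2}{\pi^2\alpha_j}-C_\lambda L\Big\rfloor\ge1,\qquad W:=\prod_jg_j^{s_j},\qquad A:=\max_X\frac{|p|+|q|}{|W|}>0 .$$
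On a disc centered in $\Gamma_j$, the function $U:=W/w^{s_j}$ has no zeros. With this choice, (3.3) says that $(|p|+|q|)/|W|\le A$ on $\Gamma_j[\rho]$.

Suppose $n<\deg W$. Then both $p/W$ and $q/W$ have the form required by Lemma 3.2, with $s=\max_js_j$. Applying the lemma to each gives $A\le2C_0\rho A<A$, a contradiction. Therefore
$$n\ge\sum_js_j\deg g_j\ge\frac{\kappa L^2}{\pi^2}-CL,$$
which implies $L\le\pi\sqrt{n/\kappa}+C$. ∎

## 4 Open problems

1. Does $E_n(f)\exp(\pi\sqrt{n/H})$ converge for every ReLU network, as it does for $|x|$? Such a limit should reflect the sizes and positions of the creases, and might serve as a regularizer that is less brittle than the integer $H$.
2. When does the asymptotic regime begin? The constants in Theorem 1.1 must depend on the network. For instance, composing Newman approximants handles part 2 of Corollary 1.2 with degree $O(d\ln(d/\epsilon)^4)$, which is smaller until $\ln(1/\epsilon)$ is exponential in $d$.
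3. Is local flatness needed in part 2 of Theorem 1.3, or can singular points of the creases raise the constant $\kappa$?

## A Deferred material from Section 2

*Proof of Lemma 2.1.* Set
$$\gamma:=\pi\sqrt{2/\alpha},\qquad\nu:=\Big\lceil\frac{L^2}{2\pi^2\alpha}\Big\rceil,\qquad Y:=\gamma\sqrt\nu,$$
so that $\alpha Y\ge L$ and $Y=O(L)$. Take the nodes $y_i:=Y-\gamma\sqrt i$ for $0\le i\le\nu$, together with $\lceil2(Y+1)/\gamma^2\rceil$ extra nodes at $0$. Put $a_i:=e^{-y_i}$ for all nodes. The degree of $N$ is then as claimed.

For $t=e^{-y}$, one has $N(-t)/N(t)=\exp(-2\sum_i\phi(y-y_i))$. The desired bound is trivial when $t\le e^{-Y}$. It therefore suffices to show
$$\sum_i\phi(y-y_i)\ge\frac\alpha2(Y-y)-C\qquad\text{for }y\in[0,Y].\tag{A.1}$$

Let $\omega(v):=2(Y-v)/\gamma^2$. The reciprocal of the length of $[y_i,y_{i-1}]$ is $(\sqrt i+\sqrt{i-1})/\gamma$, which is at least $\omega-1/\gamma$ throughout that interval.

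If $y$ is not interior to the interval, convexity bounds the average of $\phi(y-\cdot)$ over it by the mean of the two endpoint values. For the interval containing $y$, the same holds up to an additive constant, because its length is at most $\gamma$ and $\phi(v)+\ln v$ is bounded on $(0,\gamma]$. Summing over the intervals,
$$\sum_{i=0}^\nu\phi(y-y_i)\ge\int_0^Y\phi(y-v)\,\omega(v)\,dv-C .$$

Since $\phi$ is even and $\omega$ is affine, the same integral over all of $\mathbb R$ equals $\frac{\pi^2}2\omega(y)=\frac\alpha2(Y-y)$. The range $v>Y$ contributes a negative amount. For $v<0$, the series for $\phi$ gives $\phi(y-v)\le e^v\phi(y)$, so this range contributes at most $2(Y+1)\phi(y)/\gamma^2$. The extra nodes supply at least this much, which proves (A.1). ∎

*Proof of part 2 of Theorem 1.3.* Scale so that $|g_j|\le1$ on $K$. Take $N_j$ from Lemma 2.1 with $\alpha=\alpha_j$, and put $w_\sigma:=\prod_jN_j(\sigma_jg_j)$. This polynomial has degree at most $\kappa L^2/\pi^2+CL$.

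Near any point of $K$, use the coordinates given by local flatness, on a ball where the remaining $g_j$ have constant sign. The local sign cells are convex, so $f$ equals one analytic piece $f_\sigma$ on each.

Suppose two cells share a facet on $\{g_j=0\}$ and have different pieces. A generic point of that facet is a crease, so the difference of the pieces is divisible by $g_j^{\alpha_j}$. The segment argument behind (2.1) then gives, on a smaller neighborhood,
$$|f_\sigma-f_\tau|\le C\sum_{j:\,\sigma_j\ne\tau_j}|g_j|^{\alpha_j}.\tag{A.2}$$

Cover $K$ by finitely many Euclidean balls $B_i$, with centers $x_i\in K$ and radii $r_i$, whose doubles $2B_i$ lie in such neighborhoods. Let $\Sigma_i$ and $f_{i,\sigma}$ be the corresponding sign vectors and pieces.

Let $b_i(x)$ be the probability that, in $\lceil CL\rceil$ independent trials with success probability $|x-x_i|^2/(4d)$, the fraction of successes is at most $2r_i^2/(4d)$. This is a polynomial of degree $O(L)$ with values in $[0,1]$ on $K$. By Hoeffding's inequality, $b_i\ge1/2$ on $K\cap B_i$ and $b_i\le e^{-L}$ on $K\setminus2B_i$.

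By Bernstein's theorem on functions analytic near a cube, each $f_{i,\sigma}$ is within $e^{-L}$ on $K$ of a polynomial $\tilde f_{i,\sigma}$ of degree $O(L)$. Define
$$R:=\frac{\sum_i\sum_{\sigma\in\Sigma_i}b_iw_\sigma\tilde f_{i,\sigma}}{\sum_i\sum_{\sigma\in\Sigma_i}b_iw_\sigma}.$$

Let $x$ be an interior point of $K$ where no $g_j$ vanishes, and let $\tau$ be its sign vector. The denominator at $x$ is at least $\frac12w_\tau(x)\ge\frac12\prod_jN_j(0)>0$, and $w_\sigma(x)\le w_\tau(x)$ for every $\sigma$. Terms with $x\notin2B_i$ contribute $O(e^{-L})$ to $|R(x)-f(x)|$ because of $b_i$. The other terms contribute $O(e^{-L})$ by (A.2) and Lemma 2.1, exactly as in Section 2.2.

Both bounds extend to all of $K$ by continuity. Choosing $L=\pi\sqrt{n/\kappa}-C'$ completes the proof. ∎

## B Deferred material from Section 3

*Proof of Proposition 1.4.* Normalize so that $\|q_n\|_K=1$, whence $\|p_n\|_K\le C$. The functions $u_n:=\frac1n\ln|q_n|$ are plurisubharmonic, are at most $C+\ln(1+|z|)$, and have maximum $0$ on $K$. By the compactness theorem for subharmonic functions (Hörmander, 1994), every subsequence has a further subsequence converging in $L^1_{\mathrm{loc}}$ to a plurisubharmonic function $u$ with the same upper bound.

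Inequality (3.3) holds for every fixed $\lambda\in(0,1)$. Apply it with $U=1$ and $L^2/\pi^2=n/H+o(n)$. This gives
$$|q_n(z+w\mathbf e)|\le C^n\lambda^{n/H+o(n)}\qquad(z\in\Gamma_j,\ |w|\le\lambda r_1),$$
with $C$ independent of $\lambda$. For fixed $w$, polynomial growth within the hyperplane extends this bound from $\Gamma_j$ to any bounded part of the complex hyperplane $\{\ell_j=0\}$. Letting $n\to\infty$ and then varying $\lambda$ shows that
$$u\le C+\tfrac1H\ln|\ell_j|$$
on each bounded set.

Consequently $h:=u-\frac1H\sum_j\ln|\ell_j|$ is plurisubharmonic off the hyperplanes, and locally bounded above away from their pairwise intersections. Plurisubharmonic functions extend across a hypersurface near which they are bounded above, and across any analytic set of codimension two (Grauert and Remmert, 1956). So $h$ extends to $\mathbb C^d$.

The mean of $h$ over the sphere of radius $r$ is nondecreasing and convex in $\ln r$. It is also bounded above, since the mean of each $\ln|\ell_j|$ is $\ln r+O(1)$ for large $r$. It is therefore constant, and $h$ is harmonic.

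Thus every limit $u$ has the same Laplacian as $\frac1H\sum_j\ln|\ell_j|$. By the Poincaré–Lelong formula, the Laplacian of $\ln|Q|$ for a polynomial $Q$ is $2\pi$ times the area measure of its zero set, counted with multiplicity. The claim follows. ∎
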